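# Optimal drift estimation in inhomogeneous stochastic differential equations, from the initial time and on the whole space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent paths of a $d$-dimensional diffusion with time-dependent coefficients, all started from the same point. For $d=1$, Comte and Genon-Catalot obtained the minimax rate for the drift $b(t,x)$ on $[\epsilon,T]\times A$, with $\epsilon>0$ and $A$ compact. We determine the minimax rate on all of $[0,T]\times\mathbb R^d$, for every $d$ and every anisotropic smoothness index, over a Besov scale containing the Sobolev and Hölder classes. The loss is the squared empirical norm or its expectation. The usual rate $N^{-2\bar\beta/(2\bar\beta+d+1)}$ holds if and only if the harmonic mean smoothness $\bar\beta$ exceeds a threshold, equal to $d(d+1)/(2d+4)$ for Sobolev classes. Otherwise the initial time imposes an explicit slower rate. The upper and lower bounds match up to constants in all cases. They are attained by a single penalized projection estimator, which uses neither the smoothness nor a bound on the diffusion coefficient. For the unweighted quadratic loss, the optimal rate with $\epsilon=0$ is logarithmic, and we find its exponent.

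*Keywords:* Adaptive estimation, Anisotropic Besov class, Diffusion process, Minimax rate, Phase transition, Time-dependent drift.
*2020 MSC:* Primary 62G05, Secondary 62M05, 62C20.

## 1. Introduction

Nonparametric drift estimation was first developed for one ergodic path observed over a long time (see *e.g.* Hoffmann [12], Dalalyan [5]). A more recent scheme fixes the horizon and lets the number of independent paths grow. For homogeneous scalar equations, it was studied by Comte and Genon-Catalot [3], Denis *et al.* [8] and Marie and Rosier [15]. Multidimensional homogeneous drifts are estimated on compact sets by Zhao *et al.* [20] and Huang [13].

In this scheme the marginal density of the paths is singular at time $0$ and vanishes at infinity. The estimators of [13, 15] discard an initial time interval. Denis *et al.* [7] work on the whole line, with rates slower than those known on compact sets. For time-dependent drifts, Della Maestra and Hoffmann [6] study the pointwise risk at a positive time.

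The closest work is that of Comte and Genon-Catalot [4]. It concerns the case $d=1$ of the model

$$dX_i(t)=b(t,X_i(t))dt+\sigma(t,X_i(t))dW_i(t),\quad X_i(0)=x_0\in\mathbb R^d,\quad i\in\{1,\dots,N\},\tag{1}$$

where the $W_i$ are independent $d$-dimensional Brownian motions and the paths are observed continuously on $[0,T]$. These authors bound the empirical risk of a projection estimator on $[\epsilon,T]\times A$, under a stability condition on a Gram matrix. They obtain the rate $N^{-2\bar\beta/(2\bar\beta+2)}$, and a lower bound of the same order, when $\epsilon>0$ and $A$ is compact. They give no rate for $\epsilon=0$ or for unbounded $A$, and they propose the multidimensional model as a further problem.

We remove the three restrictions together. Our contributions are the following.

First, we find the exact order of the minimax risk on $[0,T]\times\mathbb R^d$ (Theorems 2 and 3). For $d=1$ and Sobolev smoothness, the rate of [4] holds on the whole strip as soon as $\bar\beta>1/3$, with no logarithmic loss.

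Second, there is a phase transition (Proposition 1). For instance, for $d=3$ and one square integrable derivative in each variable, the optimal rate is $N^{-2/7}$ instead of $N^{-1/3}$. To our knowledge, this effect of the initial condition has not been identified before.

Third, one data-driven estimator is optimal in all regimes, for both the empirical and the integrated risk, and it needs no stability condition.

Fourth, for the unweighted loss used in the lower bound of [4], no polynomial rate is possible when $\epsilon=0$ (Theorem 4).

Several ingredients are borrowed. The contrast and the main penalty term are those of [3, 4], and constrained minimization of such a contrast appears in [7, 8]. The use of a martingale exponential inequality for model selection follows Baraud *et al.* [2]. Our comparison of norms adapts an argument of Györfi *et al.* [11, Chapter 11]. Cutting the neighborhood of a singularity into dyadic pieces and distributing the dimension among them is a classical device for weighted function classes (see Vasil'eva [19] and the references therein). In regression, unbounded designs are treated by Kohler *et al.* [14], and the effect of degenerate designs on rates is studied by Gaïffas [10] and Antoniadis *et al.* [1].

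Section 2 states the assumptions and Section 3 defines the estimator. Section 4 gives an oracle inequality and Section 5 the optimal rates. Examples and remarks follow in Sections 6 and 7. The proofs are in Section 8, and Section 9 recalls two classical tools.

## 2. Assumptions

After a translation and a linear time change, we take $x_0=0$ and $T=1$. Points of $[0,1]\times\mathbb R^d$ are written $y=(y_0,\dots,y_d)=(t,x)$, and $\mathbf e_0,\dots,\mathbf e_d$ are the coordinate vectors.

- **[H1]** The $d\times d$ matrix $\sigma(t,x)$ is Borel. It is Hölder continuous in $x$, uniformly on $[0,1]\times\mathbb R^d$. The eigenvalues of $\sigma\sigma^\top$ lie in an interval $[\sigma_0^2,\sigma_1^2]\subset(0,\infty)$.
- **[H2]** The drift is Borel, $|b(t,0)|\le B$, and $|b(t,x)-b(t,x')|\le B\max(1,|x-x'|)$.

Assumption [H2] allows the sum of a bounded measurable function and a Lipschitz function of $x$. It implies $|b(t,x)|\le B(2+|x|)$.

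By Menozzi *et al.* [16, Theorem 1.2], equation (1) has a unique weak solution under [H1]–[H2], and $X_i(t)$ has a density $p_t$ such that

$$C_0^{-1}t^{-d/2}e^{-C_0|x|^2/t}\le p_t(x)\le C_0\,t^{-d/2}e^{-|x|^2/(C_0t)},\qquad 0<t\le1.\tag{2}$$

Here $C_0$ depends only on $d$, $B$ and the constants in [H1]. The bounds of [16] are centered at the solution $\vartheta_t$, with $\vartheta_0=0$, of the ordinary differential equation driven by a mollification of $b$. Since $|\vartheta_t|\le Ct$, they give (2).

To describe smoothness, fix an integer $\ell\ge1$, indices $\beta_0,\dots,\beta_d\in(0,\ell)$ and $r,q\in[2,\infty]$. Set

$$s_i=1/\beta_i,\qquad s=\sum_{i=0}^d s_i,\qquad \bar\beta=(d+1)/s.$$

Let $Q_M=[0,1]\times[-M,M]^d$, and let $\Delta_h^\ell$ be the difference of order $\ell$ with step $h$. Define

$$\omega_{i,M}(f,\delta)=\sup_{0<h\le\delta}\|\Delta^\ell_{h\mathbf e_i}f\|_{\mathbb L^r},\qquad |f|_M=\sum_{i=0}^d\Big\|\big(2^j\omega_{i,M}(f,2^{-js_i})\big)_{j\ge0}\Big\|_{\ell^q},$$

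where the $\mathbb L^r$-norm is taken over the points $y$ such that $y$ and $y+\ell h\mathbf e_i$ belong to $Q_M$.

- **[H3]** $|b|_M\le LM^\gamma$ for all integers $M\ge1$.

For given $B,L>0$ and $\gamma\ge0$, let $\mathcal B$ be the class of drifts satisfying [H2]–[H3]. The quantity $|f|_M$ is the usual anisotropic Besov seminorm. Sobolev smoothness, as in [4], corresponds to $r=q=2$, and Hölder–Zygmund smoothness to $r=q=\infty$. The factor $M^\gamma$ allows drifts that do not decay at infinity.

## 3. Definition of the estimator

**Notation.** For $h$ with values in $\mathbb R^d$, we set $\|h\|_\infty=\sup|h|$ and

$$\|h\|_N^2=\frac1N\sum_{i=1}^N\int_0^1|h(t,X_i(t))|^2dt,\qquad \|h\|_p^2=\int_0^1\!\!\int|h(t,x)|^2p_t(x)\,dx\,dt.$$

Thus $\|h\|_p^2=\mathbb E\|h\|_N^2$ for deterministic $h$. For a set, $|\cdot|$ denotes its Lebesgue measure or its cardinality. The positive constants $c,C$ may depend on the fixed parameters, but never on $N$, on $b\in\mathcal B$ or on the box considered. The symbol $\asymp$ means equality up to such constants. We assume $N\ge3$.

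### 3.1. Penalized projection on a box

Let $R=I\times A$, where $I\subset[0,1]$ is an interval of positive length and $A$ is a Borel set. Let $(S_m)_{m\in\mathcal M}$ be a finite family of linear spaces of bounded Borel functions vanishing outside $R$. Write $D_m=\dim S_m$, and let $D_m'$ be the dimension of the span of the sections $\{h(t,\cdot):h\in S_m,\ t\in I\}$. Both are assumed finite.

The contrast is

$$\gamma_N(h)=\|h\|_N^2-\frac2N\sum_{i=1}^N\int_0^1h(t,X_i(t))^\top dX_i(t).$$

The stochastic integrals are defined on a basis of $\sum_mS_m$ and extended by linearity.

Let $\widehat\sigma^2$ be the smallest positive integer that is a Lipschitz constant for all the observed functions $t\mapsto\operatorname{Tr}\langle X_i\rangle_t$. Then $\widehat\sigma^2\le\lceil d\sigma_1^2\rceil$.

Fix $K\ge4608$, a value we have not tried to optimize. For $H\ge1$, choose measurably

$$\widehat b_m\in\operatorname*{arg\,min}_{h\in S_m,\ \|h\|_\infty\le H}\gamma_N(h),\qquad \widehat m\in\operatorname*{arg\,min}_{m\in\mathcal M}\big\{\gamma_N(\widehat b_m)+\operatorname{pen}(m)\big\},\tag{3}$$

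where

$$\operatorname{pen}(m)=K\,\frac{\widehat\sigma^2D_m+H^2|I|D'_m\log N}{N}.$$

### 3.2. The parabolic partition

At time $t$, the paths spread over distances of order $\sqrt t$. We therefore partition $(0,1)\times\mathbb R^d$ into the dyadic boxes

$$R_{k,z}=[2^{-k-1},2^{-k})\times2^{-\lfloor k/2\rfloor}\big(z+[0,1)^d\big),\qquad k\in\{0,1,\dots\},\ z\in\mathbb Z^d.$$

We retain the boxes with $2^k\le N$ and $|z|_\infty\le\log N$.

Let $m=(m_0,\dots,m_d)$ be a vector of powers of two with $\prod_im_i\le N$. Cut side $i$ of a retained box into $m_i$ equal parts. The space $S_m$ consists of the functions whose components are, on each cell, polynomials of degree less than $\ell$ in each variable. Thus

$$D_m=d\ell^{d+1}\prod_im_i,\qquad D'_m=D_m/(\ell m_0).$$

We add the space $\{0\}$ to this family.

The estimator $\widehat b$ is given on each retained box by (3) with $H=(\log N)^2$, and is zero elsewhere. Among the parameters of Section 2, it depends only on $d$ and $\ell$.

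## 4. Risk bound on a box

**Theorem 1.** *Under [H1]–[H2], the estimator (3) satisfies, with $b_R=b\mathbf 1_R$,*

$$\begin{aligned}\mathbb E\big(\|\widehat b_{\widehat m}-b_R\|_N^2+\|\widehat b_{\widehat m}-b_R\|_p^2\big)\le{}& C\min_{m\in\mathcal M}\Big\{\inf_{h\in S_m,\,\|h\|_\infty\le H}\|h-b_R\|_p^2+\frac{D_m+H^2|I|D_m'\log N}{N}\Big\}\\&+C\,\frac{H^2\log(2|\mathcal M|)}N,\end{aligned}$$

*where $C$ depends only on $K$, $d$ and $\sigma_1$.*

No lower bound on the density or on a Gram matrix is involved, so the constant is the same for all boxes. The price is the constraint $\|h\|_\infty\le H$ and the term containing $\log N$. That term involves only the spatial dimension $D_m'$, and it will turn out to be negligible.

## 5. Optimal rate for $\epsilon=0$ and $A=\mathbb R^d$

### 5.1. The rate

Let $\alpha_0=1$ and $\alpha_1=\dots=\alpha_d=1/2$ be the parabolic scaling exponents. With the convention $1/\infty=0$, define

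$$F(u)=\sum_{i=0}^d\min(s_i,\alpha_iu),\qquad \phi(u)=\frac{u+2-2F(u)/r}{s-F(u)},\qquad \mathcal U=\{u\ge0:F(u)<s,\ F(u)\le r\}.$$

Let $\theta$ be the smallest solution of $F(\theta)=\min(r,s)$. If $r<s$, then $\mathcal U=[0,\theta]$. Otherwise $\mathcal U=[0,\theta)$ and $\phi$ tends to infinity at $\theta$. In both cases $\phi$ attains a positive minimum on $\mathcal U$. Set

$$\kappa=\min_{\mathcal U}\phi,\qquad\rho=\frac{\kappa}{1+\kappa},\qquad \psi_N=N^{-\rho}\,\Lambda_N^{\,1-2(1-\rho)/q},\tag{4}$$

where $\Lambda_N=1$ if the minimizer is unique and $\Lambda_N=\log N$ otherwise.

The function $\phi$ is monotone between consecutive break points of $F$. To compute $\kappa$, it is therefore enough to evaluate $\phi$ at those of the points $0$, $\theta$ and $s_i/\alpha_i$ that lie in $\mathcal U$.

**Proposition 1.** *Let $\beta_c=(d+1)\big(\frac1r-\frac1{d+2}\big)$ and $\rho_0=2\bar\beta/(2\bar\beta+d+1)$.*

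1. *If $\bar\beta>\beta_c$, then $\psi_N=N^{-\rho_0}$.*
2. *If $\bar\beta=\beta_c$, then $\psi_N=N^{-\rho_0}(\log N)^{1-2(1-\rho_0)/q}$.*
3. *If $\bar\beta<\beta_c$, then $\rho<\rho_0$.*

### 5.2. Upper bound

**Theorem 2.** *Under [H1], for $N$ large enough,*

$$\sup_{b\in\mathcal B}\mathbb E_b\big(\|\widehat b-b\|_N^2+\|\widehat b-b\|_p^2\big)\le C\psi_N.$$

*If both norms are restricted to $[\epsilon,1]\times\mathbb R^d$ for a fixed $\epsilon>0$, the bound becomes $C_\epsilon N^{-\rho_0}$, whatever the value of $\bar\beta$.*

The second statement shows that the slower rates come from the initial time alone. The unboundedness of the domain costs nothing.

### 5.3. Lower bound

**Theorem 3.** *Fix any $\sigma$ satisfying [H1]. For $N$ large enough,*

$$\inf_{T_N}\sup_{b\in\mathcal B}\mathbb E_b\|T_N-b\|_N^2\ge c\psi_N,\qquad\inf_{T_N}\sup_{b\in\mathcal B}\mathbb E_b\|T_N-b\|_p^2\ge c\psi_N.$$

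*The infimum is over all estimators, which may depend on $\sigma$ and $\mathcal B$. The bounds remain true if $b$ is also required to be infinitely differentiable with compact support.*

Thus $\psi_N$ is the minimax rate for both losses, and adaptation costs only a constant factor.

### 5.4. Case of the unweighted loss

On $[\epsilon,1]\times A$ with $\epsilon>0$ and $A$ compact, $\|\cdot\|_p$ is equivalent to the unweighted $\mathbb L^2$-norm. At $\epsilon=0$ the two losses behave very differently.

**Theorem 4.** *Fix $\sigma$ satisfying [H1] and a bounded Borel set $A\subset\mathbb R^d$ with nonempty interior. Let $\zeta=1+2(\beta_0-1/r)_+$. Then, as $N\to\infty$,*

$$\inf_{T_N}\sup_{b\in\mathcal B}\mathbb E_b\int_0^1\!\!\int_A|T_N-b|^2dx\,dt\asymp(\log N)^{-\zeta}.$$

## 6. Examples

If $r\ge d+2$, then $\beta_c\le0$. In particular, the usual rate holds on the whole strip for all Hölder classes.

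For Sobolev classes ($r=q=2$), the threshold is $\beta_c=d(d+1)/(2d+4)$. When all the $\beta_i$ equal $\beta$, formula (4) gives the following rates.

| $d$ | $\beta$ | Usual rate $N^{-\rho_0}$ | Minimax rate on $[0,1]\times\mathbb R^d$ |
|---|---|---|---|
| 1 | $>1/3$ | $N^{-\beta/(\beta+1)}$ | $N^{-\beta/(\beta+1)}$ |
| 1 | $1/3$ | $N^{-1/4}$ | $(\log N/N)^{1/4}$ |
| 1 | $<1/3$ | $N^{-\beta/(\beta+1)}$ | $N^{-2\beta/(3-\beta)}$ |
| 2 | $1$ | $N^{-2/5}$ | $N^{-2/5}$ |
| 3 | $1$ | $N^{-1/3}$ | $N^{-2/7}$ |
| 5 | $2$ | $N^{-2/5}$ | $(\log N/N)^{3/8}$ |

In the last row, $\phi$ equals its minimum $3/5$ on $[1/2,3/5]$. A logarithm can therefore also occur strictly below the threshold.

The row $d=3$ has an informal explanation. Up to time $t$, the paths occupy a space-time volume of order $t^{5/2}$. In this region, a drift with bounded Sobolev norm can oscillate with constant amplitude on $t^{-5/2}$ cells of side $t^{5/4}$. The $N$ paths spend a total time of order $Nt^{7/2}$ in each cell. For $t\asymp N^{-2/7}$ the oscillations cannot be recovered, and they cause a loss of order $t$.

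## 7. Concluding remarks

The projection method of [4], applied box by box on a parabolic partition, is rate optimal on the whole strip in every dimension. The proof of Theorem 2 uses [H1]–[H2] only through the boundedness of $\sigma$, the linear growth of $b$ and the upper bound in (2). It therefore applies to any model with these three properties.

We have not treated integrability indices $r<2$, discrete observations or exact asymptotic constants. For practical use, the penalty would have to be calibrated numerically.

## 8. Proofs

### 8.1. Proof of Theorem 1

Set $\nu_N(h)=N^{-1}\sum_i\int_0^1(h^\top\sigma)(t,X_i(t))\,dW_i(t)$.

**Lemma 1.** *Let $V$ be a space of bounded Borel functions vanishing outside $R$, with $\dim V\le D$, whose sections span a space $V'$ with $\dim V'\le D'$. For $\xi\ge0$, set*

$$\Gamma=\frac{4H^2|I|}{N}\big(4D'\log(3\sqrt N)+4\xi+10\big).$$

*With probability at least $1-(2+\lceil d\sigma_1^2\rceil)e^{-\xi}$, every $g\in V$ with $\|g\|_\infty\le2H$ satisfies*

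$$\|g\|_N^2\le8\|g\|_p^2+\Gamma,\qquad\|g\|_p^2\le8\|g\|_N^2+\Gamma,\tag{5}$$

$$\nu_N(g)^2\le72\,\widehat\sigma^2\,(8\|g\|_N^2+\Gamma)\,\frac{2D+\xi}N.\tag{6}$$

**Proof.** Recall that the unit ball of an $n$-dimensional normed space contains a $\delta$-net with at most $(1+2/\delta)^n$ points.

*Comparison of the norms.* We argue at each fixed time. Let $\delta=2H/\sqrt N$, and let $\mathcal N$ be a $\delta$-net of $\{f\in V':\|f\|_\infty\le2H\}$ for the sup-norm, with $|\mathcal N|\le(3\sqrt N)^{D'}$. For $f\in\mathcal N$ and $t\in I$, the variables $Y_i=|f(X_i(t))|^2/(4H^2)$ are independent with values in $[0,1]$. Put

$$Z_t=\max_{f\in\mathcal N}\max\Big\{\sum_i(Y_i-2\mathbb EY_i),\ \sum_i\big(\tfrac12\mathbb EY_i-Y_i\big)\Big\}.$$

On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\mathbb Ee^{Z_t}\le2|\mathcal N|$. By Jensen's inequality, the same bound holds for $\bar Z=|I|^{-1}\int_IZ_tdt$. Therefore the event

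$$\Omega=\{\bar Z\le D'\log(3\sqrt N)+\xi\}$$

has probability at least $1-2e^{-\xi}$.

Let $\pi_t$ be the law of $X_1(t)$ and $\widehat\pi_t$ the empirical law of the $X_i(t)$. For $f\in\mathcal N$,

$$\widehat\pi_t|f|^2\le2\pi_t|f|^2+\delta^2Z_t,\qquad\pi_t|f|^2\le2\widehat\pi_t|f|^2+2\delta^2Z_t.$$

Approximate $g_t=g(t,\cdot)$ by an element $f$ of $\mathcal N$. Since $|g_t|^2\le2|f|^2+2\delta^2$ and $|f|^2\le2|g_t|^2+2\delta^2$, we get

$$\widehat\pi_t|g_t|^2\le8\pi_t|g_t|^2+\delta^2(2Z_t+10),\qquad\pi_t|g_t|^2\le8\widehat\pi_t|g_t|^2+\delta^2(4Z_t+10).$$

Integration over $I$ gives (5) on $\Omega$.

*The martingale term.* Equip $V$ with the norm $\|g\|_V=\max\{\|g\|_p/\sqrt\Gamma,\ \|g\|_\infty/(2H)\}$. Let $\mathcal N'$ be a $1/2$-net of its unit ball, with $|\mathcal N'|\le5^D\le e^{2D}$.

On $\Omega$, each $g\in\mathcal N'$ satisfies $\|g\|_N^2\le9\Gamma$. The variable $N\nu_N(g)$ is the terminal value of a continuous martingale whose bracket is at most $N\widehat\sigma^2\|g\|_N^2$. Apply (18) to each $g\in\mathcal N'$ and each possible value of the integer $\widehat\sigma^2$. Outside an event of probability at most $\lceil d\sigma_1^2\rceil e^{-\xi}$, we obtain on $\Omega$

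$$\max_{g\in\mathcal N'}\nu_N(g)\le\big(18\,\widehat\sigma^2\,\Gamma(2D+\xi)/N\big)^{1/2}.$$

The norm of a linear form is at most twice its maximum over $\mathcal N'$. Moreover, if $\|g\|_\infty\le2H$, then (5) gives

$$\Gamma\|g\|_V^2\le\max(\|g\|_p^2,\Gamma)\le8\|g\|_N^2+\Gamma.$$

This proves (6). □

To prove the theorem, fix $m\in\mathcal M$, $h\in S_m$ with $\|h\|_\infty\le H$, and $\xi'\ge0$. Apply Lemma 1 to all the spaces $S_m+S_{m'}$, $m'\in\mathcal M$, with $\xi=\xi'+\log|\mathcal M|$. With probability at least $1-Ce^{-\xi'}$, inequalities (5)–(6) hold for $g=\widehat b_{\widehat m}-h$, with $D=D_m+D_{\widehat m}$ and $D'=D'_m+D'_{\widehat m}$.

For $f$ in any of the spaces, $\gamma_N(f)=\|f-b_R\|_N^2-\|b_R\|_N^2-2\nu_N(f)$. So (3) yields

$$\|\widehat b_{\widehat m}-b_R\|_N^2\le\|h-b_R\|_N^2+2\nu_N(g)+\operatorname{pen}(m)-\operatorname{pen}(\widehat m),$$

and consequently

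$$\|g\|_N^2\le4\|h-b_R\|_N^2+4\nu_N(g)+2\operatorname{pen}(m)-2\operatorname{pen}(\widehat m).$$

By (6) and the inequality $4\sqrt{xy}\le x/16+64y$,

$$\tfrac12\|g\|_N^2+\Gamma\le4\|h-b_R\|_N^2+\tfrac{17}{16}\Gamma+4608\,\widehat\sigma^2\frac{2D+\xi}N+2\operatorname{pen}(m)-2\operatorname{pen}(\widehat m).$$

Since $K\ge4608$ and $\log(3\sqrt N)\le\frac32\log N$, the last term absorbs all the terms on the right containing $D_{\widehat m}$ or $D'_{\widehat m}$. By (5), the left side is at least $(\|g\|_N^2+\|g\|_p^2)/18$. Thus, with probability at least $1-Ce^{-\xi'}$,

$$\|g\|_N^2+\|g\|_p^2\le C\Big\{\|h-b_R\|_N^2+\operatorname{pen}(m)+\frac{H^2(1+\xi'+\log|\mathcal M|)}N\Big\}.$$

Integrating this tail bound in $\xi'$ and using the triangle inequality gives the theorem. □

### 8.2. Proof of Proposition 1 and properties of the exponents

We have

$$(s-F(u))(\phi(u)-2/s)=u-2(1/r-1/s)F(u).$$

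Also $2F(u)\le(d+2)u$, with equality for small $u$. The three cases of the proposition correspond to $(d+2)(1/r-1/s)$ being less than, equal to, or greater than $1$.

In the first case, $0$ is the only minimizer of $\phi$, and $\kappa=2/s$. In the second, $\kappa=2/s$ and all small $u$ are minimizers. In the third, $\kappa<2/s$. Since $\kappa=2/s$ corresponds to $\rho=2/(2+s)=\rho_0$, the result follows. □

For real $j,k\ge0$, define

$$v(j,k)=\sum_i\min(js_i,k\alpha_i),\qquad\mu(j,k)=\sum_i(js_i-k\alpha_i)_+,\qquad a(j,k)=j-\frac{v(j,k)}r.$$

Note that $\mu(j,k)=js-v(j,k)$. For $\mathcal A\subset\{0,\dots,d\}$, write $s_{\mathcal A}=\sum_{i\in\mathcal A}s_i$ and $\alpha_{\mathcal A}=\sum_{i\in\mathcal A}\alpha_i$. Finally, let $\tau(u)=u/(s-F(u))$, which is continuous and strictly increasing on $\{F<s\}$.

**Lemma 2.**

*(i) There is $\eta>0$ such that $a(j',k)-a(j,k)\ge\eta(j'-j)$ whenever $j'\ge j\ge k/\theta$.*

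*(ii) For $n>0$, the equation $\mu(j,k)=n$ has a unique solution $j^*=j^*(n,k)$. It is continuous, piecewise linear and homogeneous of degree one in $(n,k)$. It satisfies $j^*\ge n/s$ and $j^*(n,k+1)-j^*(n,k)\ge1/(2s)$. With $u=k/j^*$,*

$$k=n\tau(u),\qquad k+2a(j^*,k)=n\phi(u).\tag{7}$$

*If $k\le\kappa n$, then $u\in\mathcal U$, and hence $j^*\ge k/\theta$.*

*(iii) The minimizers of $\phi$ on $\mathcal U$ form an interval. If $u$ is one of them and $\mathcal A=\{i:s_i\ge\alpha_iu\}$, then $\alpha_{\mathcal A}>1$.*

**Proof.** (i) Let $s_*$ be the sum of the $s_i$ such that $s_i<\alpha_i\theta$. For $j\ge k/\theta$, the right derivative of $v(\cdot,k)$ is at most $s_*$. At least one index satisfies $s_i\ge\alpha_i\theta$, so $s_*<F(\theta)\le r$. Take $\eta=1-s_*/r$.

(ii) Since $\mu(j,k)=\max_{\mathcal A}(js_{\mathcal A}-k\alpha_{\mathcal A})$, the solution is

$$j^*(n,k)=\min_{\mathcal A\ne\emptyset}\frac{n+k\alpha_{\mathcal A}}{s_{\mathcal A}}.$$

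This gives the first assertions. The identities (7) follow from $v(j^*,k)=j^*F(u)$ and $n=j^*(s-F(u))$.

As $n>0$, we have $F(u)<s$. If $F(u)>r$, then $r<s$ and $u>\theta$. In that case $k/n>\tau(\theta)=\phi(\theta)\ge\kappa$. This proves the last assertion.

(iii) If $u=0$, then $\alpha_{\mathcal A}=1+d/2$. Suppose that $u>0$ is a minimizer. The function

$$G(x)=x+2-\kappa s-(2/r-\kappa)F(x)$$

is nonnegative on $\mathcal U$, and its zeros there are the minimizers. Its left derivative at $u$ is nonpositive, so $(2/r-\kappa)\alpha_{\mathcal A}\ge1$. Since $2/r-\kappa<1$, we get $\alpha_{\mathcal A}>1$. We also get $2/r>\kappa$, so $G$ is convex and its zeros in $\mathcal U$ form an interval. □

### 8.3. Proof of Theorem 2

For an integer $j\ge0$, let $\mathcal D_j$ be the dyadic grid with sides $2^{-\lceil js_i\rceil}$. These grids are nested. Let $P_j$ be the cellwise $\mathbb L^2(dy)$-projection onto polynomials of degree less than $\ell$ in each variable.

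Two dyadic intervals are nested or disjoint. Hence $\mathcal D_j$ cuts $R_{k,z}$ into equal pieces, and their number is $\asymp2^{\mu(j,k)}$. The cells meeting $R_{k,z}$ have total volume $\asymp2^{-v(j,k)}$. They may extend well beyond the box in some directions, and the next lemma uses this.

**Lemma 3.** *There is $c>0$ such that, with $w_z=e^{-c|z|^2}$, the following holds for all $b\in\mathcal B$ and $z\in\mathbb Z^d$. First,*

$$\|b\mathbf 1_{R_{k,z}}\|_p^2\le Cw_z2^{-k}.\tag{8}$$

*Second, there is a sequence $(\lambda_J)_{J\ge0}$ in the unit ball of $\ell^q$, not depending on $k$, such that for all integers $J\ge k/\theta$,*

$$\|(b-P_Jb)\mathbf 1_{R_{k,z}}\|_p^2\le Cw_z\lambda_J^2\,2^{-k-2a(J,k)}.\tag{9}$$

**Proof.** Write $R=R_{k,z}$ and $M=|z|_\infty+1$, so that $R\subset Q_M$. Let $[f]=|R|^{-1/r}\|f\|_{\mathbb L^r(R)}$.

On $R$ we have $|x|^2/t\ge(|z|_\infty-1)_+^2$ and $t^{-d/2}|R|\le C2^{-k}$. By (2) and Hölder's inequality,

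$$\|f\mathbf 1_R\|_p^2\le Ce^{-c'|z|^2}2^{-k}[f]^2\tag{10}$$

for some $c'>0$. Since $|b|\le CM$ on $R$, this gives (8) with $c=c'/2$.

Put $x_j=2^j\|b-P_jb\|_{\mathbb L^r(Q_M)}$. By (19) and [H3], $\|(x_j)\|_{\ell^q}\le CM^\gamma$.

The function $g_j=P_{j+1}b-P_jb$ is a polynomial on each cell of $\mathcal D_{j+1}$. Let $U_1,\dots,U_\nu$ be the cells meeting $R$. They lie in $Q_M$, and each covers a fraction $1/\nu$ of $R$. For $r<\infty$, the equivalence of norms on polynomials gives

$$[g_j]^r\le\frac1\nu\sum_{l=1}^\nu\sup_{U_l}|g_j|^r\le\frac{C^r}{\nu|U_1|}\int_{Q_M}|g_j|^r.$$

Since $\nu|U_1|\ge c2^{-v(j,k)}$, we obtain $[g_j]\le C2^{-a(j,k)}(x_j+x_{j+1})$. This bound is immediate for $r=\infty$.

The series $b-P_Jb=\sum_{j\ge J}g_j$ converges in $\mathbb L^r(Q_M)$. By Lemma 2(i),

$$[b-P_Jb]\le C2^{-a(J,k)}\sum_{j\ge J}2^{-\eta(j-J)}x_j.$$

By Young's inequality, the last sum has $\ell^q$-norm at most $CM^\gamma$ as a sequence in $J$. Insert this in (10) and absorb $M^{2\gamma}$ in the exponential. □

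The next lemma distributes the dimension among the time scales. Set $\Lambda(n)=1$ if $\phi$ has a unique minimizer, and $\Lambda(n)=n$ otherwise.

**Lemma 4.** *For every real $n\ge1$ there are integers $J_k\ge k/\theta$, indexed by the integers $0\le k\le\kappa n$, such that for every $\lambda$ in the unit ball of $\ell^q$,*

$$\sum_{k\le\kappa n}2^{\mu(J_k,k)}\le C\Lambda(n)2^n,\qquad\sum_{k\le\kappa n}\lambda_{J_k}^22^{-k-2a(J_k,k)}\le C\Lambda(n)^{1-2/q}\,2^{-\kappa n}.$$

**Proof.** Replacing a real $j\ge k/\theta$ by $\lceil j\rceil$ does not decrease $a(j,k)$, and it increases $\mu(j,k)$ by at most $s$.

*Several minimizers.* Take $J_k=\lceil j^*(n,k)\rceil$. By Lemma 2(ii), $\mu(J_k,k)\le n+s$ and $k+2a(J_k,k)\ge\kappa n$. Each integer occurs at most $2s+1$ times among the $J_k$. Hölder's inequality then gives $\sum_k\lambda_{J_k}^2\le Cn^{1-2/q}$, and both bounds follow.

*A unique minimizer $u^*$.* Let $\tau^*=\tau(u^*)$. Since $F(u^*)\le r$, we have $\tau^*\le\phi(u^*)=\kappa$. The function

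$$x\mapsto x+2a(j^*(1,x),x)-\kappa$$

is continuous and piecewise affine on $[0,\kappa]$, with finitely many pieces. By (7), it is nonnegative and vanishes only at $\tau^*$. It is therefore at least $c_1|x-\tau^*|$ for some $c_1\in(0,1]$. By homogeneity,

$$k+2a(j^*(n',k),k)\ge\kappa n'+c_1|k-\tau^*n'|\qquad\text{for }n'>0,\ 0\le k\le\kappa n'.\tag{11}$$

Set

$$h_k=\min\{|k-\tau^*n|,\ \kappa n-k\},\qquad n_k=n-\frac{c_1h_k}{4\kappa},\qquad J_k=\lceil j^*(n_k,k)\rceil.$$

Then $n_k\ge3n/4$, $k\le\kappa n_k$ and $|k-\tau^*n_k|\ge3h_k/4$. By (11),

$$k+2a(J_k,k)\ge\kappa n+\frac{c_1h_k}2,\qquad\mu(J_k,k)\le n+s-\frac{c_1h_k}{4\kappa}.$$

For each $c>0$, the sum $\sum_k2^{-ch_k}$ is bounded uniformly in $n$. Since $|\lambda_J|\le1$, both bounds follow. □

We now sum the bounds of Theorem 1 over the boxes. By (8), the boxes that are not retained contribute at most $C/N$. There are at most $C(\log N)^{d+1}$ retained boxes, each with at most $C(\log N)^{d+1}$ models. The remainder terms of Theorem 1 thus add up to at most $C(\log N)^C/N$.

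For $|z|_\infty\le\log N$, define $n_z\ge1$ by

$$2^{(1+\kappa)n_z}=\max\big\{2^{1+\kappa},\ w_zN\Lambda_N^{-2/q}\big\}.$$

Then $\Lambda(n_z)\le C\Lambda_N$. Take the integers $J_k$ of Lemma 4 with $n=n_z$. On $R_{k,z}$, we use in Theorem 1 the function $h=(P_{J_k}b)\mathbf 1_{R_{k,z}}$ if $k\le\kappa n_z$, and the space $\{0\}$ otherwise.

For $N$ large, these choices are admissible. The number of cells is at most $C\Lambda_NN^{1-\rho}\le N$. By (19), $\|h\|_\infty\le C\log N\le H$.

Consider the logarithmic term of Theorem 1 for the model defined by $\mathcal D_J$. Since $|I|/m_0\le2^{-Js_0}$,

$$H^2|I|D'_m\log N\le2^{-Js_0}(\log N)^5D_m.$$

If $2^{Js_0}\ge(\log N)^5$, this is at most $D_m$. Otherwise $D_m\le C2^{Js}\le C(\log N)^{5s/s_0}$. In both cases,

$$H^2|I|D'_m\log N\le D_m+C(\log N)^C.\tag{12}$$

By Lemmas 3 and 4, and up to terms of order $(\log N)^C/N$, the boxes with index $z$ contribute at most

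$$C\Big(w_z\Lambda_N^{1-2/q}2^{-\kappa n_z}+\frac{\Lambda_N2^{n_z}}N\Big)\le Cw_z^{1-\rho}\psi_N+\frac{C\Lambda_N}N.$$

Since $\rho<1$, we have $\sum_zw_z^{1-\rho}<\infty$ and $(\log N)^C/N=o(\psi_N)$. This proves the first statement.

For the second statement, only the boxes with $k\le k_0=\log_2(1/\epsilon)$ matter. For these, $a(J,k)\ge J-C_\epsilon$ and $\mu(J,k)\le Js$. Choose the smallest integer $J\ge k_0/\theta$ such that $2^{J(2+s)}\ge w_zN$. This choice is admissible for $N$ large. By (9) and (12), the risk on $R_{k,z}$ is at most

$$C_\epsilon\big\{w_z^{1-\rho_0}N^{-\rho_0}+(\log N)^C/N\big\}.$$

It remains to sum over $z$ and $k\le k_0$. □

### 8.4. Proof of Theorem 3

**Lemma 5.** *Let $\mathcal J\subset[0,\infty)$ be a finite set whose points are at mutual distance at least $1/(2s)$. For $j\in\mathcal J$, let $f_j$ be smooth and compactly supported on $\mathbb R^{d+1}$, with*

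$$\|f_j\|_{\mathbb L^r}\le2^{-j},\qquad\|\partial_i^\ell f_j\|_{\mathbb L^r}\le2^{-j+j\ell s_i},\quad0\le i\le d.$$

*Then $|\sum_jf_j|_M\le C|\mathcal J|^{1/q}$ for all $M$.*

**Proof.** We have $\omega_{i,M}(f,\delta)\le\min\{2^\ell\|f\|_{\mathbb L^r},\ \delta^\ell\|\partial_i^\ell f\|_{\mathbb L^r}\}$. Since $\ell s_i>1$, it follows that

$$2^J\omega_{i,M}(f_j,2^{-Js_i})\le C2^{-c|J-j|}.$$

The sequence $J\mapsto\sum_{j\in\mathcal J}2^{-c|J-j|}$ is bounded by $C$, and its sum is at most $C|\mathcal J|$. Its $\ell^q$-norm is therefore at most $C|\mathcal J|^{1/q}$. □

We use Assouad's method (see Tsybakov [18, Chapter 2]), with perturbations placed at the time scales selected by $\phi$.

**Choice of the scales.** If $\phi$ has a unique minimizer, let $u_1=u_2$ be this point. Otherwise, by Lemma 2(iii), choose $u_1<u_2$ such that $[u_1,u_2]$ consists of minimizers and contains none of the points $s_i/\alpha_i$. The set $\mathcal A=\{i:s_i\ge\alpha_iu\}$ is then the same for all $u\in[u_1,u_2]$, and $\alpha_{\mathcal A}>1$.

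Define $n$, which is positive for $N$ large, by

$$2^{(1+\kappa)n}=N\Lambda_N^{-2/q}.$$

Let $\mathcal K$ be the set of real numbers $n\tau(u_1)+l$, with $l\in\{0,1,\dots\}$, that do not exceed $n\tau(u_2)$. Then $|\mathcal K|\asymp\Lambda_N$.

For $k\in\mathcal K$, put $j_k=j^*(n,k)$ and $a_k=a(j_k,k)$. By (7), $k/j_k\in[u_1,u_2]$. Hence

$$a_k\ge0,\qquad k+2a_k=\kappa n,\qquad\sum_{i\in\mathcal A}(j_ks_i-k\alpha_i)=n.\tag{13}$$

**The perturbations.** Fix smooth functions $\varphi,\chi:\mathbb R\to[0,1]$. The function $\varphi$ has support in $(0,1)$ and equals $1$ on $[1/4,3/4]$. The function $\chi$ has support in $[-2,2]$ and equals $1$ on $[-1,1]$. Fix also a unit vector $\mathbf u\in\mathbb R^d$.

Let $I_{k,i}=[2^{-\alpha_i(k+1)},2^{-\alpha_ik}]$. For $i\in\mathcal A$, cut $I_{k,i}$ into $\lceil2^{j_ks_i-k\alpha_i}\rceil$ equal intervals, of length $\delta_i\asymp2^{-j_ks_i}$. To each choice of one interval $[l_i,l_i+\delta_i]$ for every $i\in\mathcal A$, associate

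$$g(y)=\Lambda_N^{-1/q}\,2^{-a_k}\prod_{i\in\mathcal A}\varphi\Big(\frac{y_i-l_i}{\delta_i}\Big)\prod_{i\notin\mathcal A}\chi\big(2^{j_ks_i}y_i\big)\,\mathbf u.$$

Let $\mathcal G_k$ be the set of these functions, and let $\mathcal G=\bigcup_{k\in\mathcal K}\mathcal G_k$. The sets $O_g=\{g\ne0\}$, $g\in\mathcal G$, are disjoint. By (13), $\|g\|_\infty\le1$ and

$$\prod_{i\in\mathcal A}\delta_i2^{k\alpha_i}\asymp2^{-n},\qquad|\mathcal G|\asymp\Lambda_N2^n=N\psi_N.\tag{14}$$

For $\omega\in\{0,1\}^{\mathcal G}$ and a small constant $\varepsilon>0$, set $b_\omega=\varepsilon\sum_g\omega_gg$.

**Membership in the class.** Assumption [H2] holds if $2\varepsilon\le B$. The support of $f=\sum_{g\in\mathcal G_k}\omega_gg$ has volume at most $C2^{-v(j_k,k)}$. Therefore

$$\|f\|_{\mathbb L^r}\le C\Lambda_N^{-1/q}2^{-j_k},\qquad\|\partial_i^\ell f\|_{\mathbb L^r}\le C\Lambda_N^{-1/q}2^{-j_k+j_k\ell s_i}.$$

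Lemmas 2(ii) and 5 give $|b_\omega|_M\le C\varepsilon$. Hence $b_\omega\in\mathcal B$ for $\varepsilon$ small enough.

**Size of one perturbation.** Let $\|\cdot\|_-$ be the weighted norm obtained by replacing $p_t$ with the left side of (2). It does not depend on the drift. We claim that, for every drift in $\mathcal B$ and every $g\in\mathcal G$,

$$c_2/N\le\|g\|_-^2\le\|g\|_p^2\le C/N.\tag{15}$$

For $g\in\mathcal G_k$, (13) gives $\|g\|_\infty^22^{-k-n}=1/N$.

For the lower bound, restrict $y_i$ to the middle half of its interval if $i\in\mathcal A$, and to $I_{k,i}$ if $i\notin\mathcal A$. On this box $|g|=\|g\|_\infty$, because $j_ks_i<k\alpha_i$ for $i\notin\mathcal A$. The weight there is at least $c2^{kd/2}$. By (14), the volume is at least $c2^{-n-k(1+d/2)}$. This proves the first inequality.

For the upper bound, it suffices to show that $\|\mathbf 1_{O_g}\|_p^2\le C2^{-k-n}$. Let $d'$ be the number of spatial indices in $\mathcal A$. Since $\alpha_{\mathcal A}>1$, we have $d'\ge1$, and $d'\ge3$ if $0\notin\mathcal A$. Integrating (2) over the other spatial coordinates gives

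$$\|\mathbf 1_{O_g}\|_p^2\le C\prod_{i\in\mathcal A\setminus\{0\}}\delta_i\ \int t^{-d'/2}\exp(-c2^{-k}/t)\,dt,$$

where $t$ runs over the positive times in the projection of $O_g$.

- If $0\in\mathcal A$, the integral is at most $C\delta_02^{kd'/2}$.
- If $0\notin\mathcal A$, the integral over $(0,\infty)$ converges because $d'\ge3$, and it equals $C2^{-k}2^{kd'/2}$.

In both cases, (14) gives the required bound. This proves (15).

We need a similar lower bound for the empirical norm. The time projection of $O_g$ has length at most $\delta_N=C2^{-ns_0/s}$, which tends to $0$. Thus $\int_0^1|g(t,X_i(t))|^2dt\le\delta_N$, and $\operatorname{Var}(\|g\|_N^2)\le\delta_N\|g\|_p^2/N$. Write $\mathbb P_\omega$ for the law of the sample under $b_\omega$. By Chebyshev's inequality and (15), for $N$ large,

$$\mathbb P_\omega\big(\|g\|_N^2<c_2/(2N)\big)\le4\delta_N/c_2\le1/8.\tag{16}$$

**Reduction to testing.** Suppose that $\omega$ and $\omega'$ differ only at $g$. By Girsanov's theorem, weak uniqueness and (15), the Kullback–Leibler divergence satisfies

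$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})\le\frac{N\varepsilon^2}{2\sigma_0^2}\|g\|_p^2\le C\varepsilon^2.$$

For $\varepsilon$ small, Pinsker's inequality bounds the total variation distance by $1/2$. Consequently, for any statistic $\widehat\omega_g$ with values in $\{0,1\}$,

$$2^{-|\mathcal G|}\sum_\omega\mathbb P_\omega(\widehat\omega_g\ne\omega_g)\ge1/4.\tag{17}$$

Let $\|\cdot\|_*$ be either $\|\cdot\|_-$ or $\|\cdot\|_N$. Given $T_N$, let $\widehat\omega_g$ minimize $\|(T_N-\varepsilon xg)\mathbf 1_{O_g}\|_*$ over $x\in\{0,1\}$. This is a statistic in both cases. The triangle inequality on each $O_g$ gives

$$\|T_N-b_\omega\|_*^2\ge\frac{\varepsilon^2}4\sum_{g\in\mathcal G}\|g\|_*^2\,\mathbf 1_{\{\widehat\omega_g\ne\omega_g\}}.$$

Take expectations and average over $\omega$. By (14)–(17),

$$\max_\omega\mathbb E_\omega\|T_N-b_\omega\|_*^2\ge\frac{\varepsilon^2}4\cdot\frac{c_2}{2N}\cdot\frac{|\mathcal G|}8\ge c\psi_N.$$

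Since $\|\cdot\|_p\ge\|\cdot\|_-$, both bounds follow. All the $b_\omega$ are smooth and compactly supported. □

### 8.5. Proof of Theorem 4

In this proof the constants may depend on $A$.

**Upper bound.** Let $\delta=C_1/\log N$. For $C_1$ large enough, (2) gives $p_t(x)\ge cN^{-\rho/2}$ on $[\delta,1]\times A$. We use $\widehat b$ on this set. By Theorem 2,

$$\mathbb E_b\int_\delta^1\!\!\int_A|\widehat b-b|^2\le CN^{\rho/2}\psi_N\le CN^{-\rho/4}.$$

If $\beta_0\le1/r$, estimate $b$ by $0$ on $[0,\delta)\times A$. The error there is at most $C\delta=C\delta^\zeta$.

If $\beta_0>1/r$, use for $t<\delta$ the extrapolation

$$T_N(t,x)=\sum_{l=1}^\ell(-1)^{l+1}\binom\ell l\,\widehat b(t+l\delta,x).$$

Then $T_N-b$ is the sum of $\pm\Delta^\ell_{\delta\mathbf e_0}b$ and of a fixed linear combination of errors of $\widehat b$ at times in $[\delta,1]$. By Hölder's inequality and [H3],

$$\int_0^\delta\!\!\int_A|\Delta^\ell_{\delta\mathbf e_0}b|^2\le C\delta^{1-2/r+2\beta_0}=C\delta^\zeta.$$

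This gives the upper bound.

**Lower bound.** Take a nonzero smooth function $f:\mathbb R^d\to[0,1]$ whose compact support lies in the interior of $A$ and does not contain $0$. With $\delta=c_3/\log N$, compare the drift $0$ with

$$b_1(t,x)=\varepsilon\,\delta^{(\beta_0-1/r)_+}\chi(t/\delta)f(x)\,\mathbf u.$$

Lemma 5, with the single level $j=\beta_0\log_2(1/\delta)$, gives $|b_1|_M\le C\varepsilon$. So $b_1\in\mathcal B$ for $\varepsilon$ small.

The squared $\mathbb L^2([0,1]\times A)$-distance between the two drifts is at least $c\delta^\zeta$. By Girsanov's theorem and (2), the Kullback–Leibler divergence between the laws of the samples is at most $CNe^{-c/\delta}$, where this last $c$ does not depend on $c_3$. It tends to $0$ if $c_3$ is small. The two-point bound [18, Theorem 2.2] gives the result. □

## 9. Appendix

### 9.1. Exponential inequality for martingales

If $Z$ is a continuous local martingale with $Z_0=0$, then for $x,v>0$ (Revuz and Yor [17, Chapter IV]),

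$$\mathbb P(Z_1\ge x,\ \langle Z\rangle_1\le v)\le e^{-x^2/(2v)}.\tag{18}$$

### 9.2. Piecewise polynomial approximation

We use Whitney's inequality with the averaged modulus of smoothness (DeVore and Lorentz [9, Chapter 6, Sections 4 and 5]). For an interval $E$ of length $\delta$, $1\le r<\infty$ and $f\in\mathbb L^r(E)$,

$$\inf_{\deg P<\ell}\|f-P\|_{\mathbb L^r(E)}\le\frac{C_\ell}\delta\int_0^{\delta/\ell}\|\Delta_h^\ell f\|_{\mathbb L^r(\{x\,:\,x,\,x+\ell h\in E\})}\,dh,$$

where $C_\ell$ depends only on $\ell$. It implies that, for $2\le r\le\infty$ and $f$ bounded on $Q_M$,

$$\|f-P_jf\|_{\mathbb L^r(Q_M)}\le C\sum_{i=0}^d\omega_{i,M}(f,2^{-js_i}),\qquad\|P_jf\|_{\mathbb L^\infty(Q_M)}\le C\|f\|_{\mathbb L^\infty(Q_M)},\tag{19}$$

with $C$ depending only on $\ell$ and $d$.

To see this, write $P_j=\Pi_0\cdots\Pi_d$, where $\Pi_i$ is the piecewise polynomial projection in the variable $y_i$. On an interval of length $\delta$, the kernel of $\Pi_i$ is bounded by $\ell^2/\delta$. So $\Pi_i$ has norm at most $\ell^2$ on every $\mathbb L^r$, which gives the second bound.

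For $r<\infty$, apply Whitney's inequality to each component of $f$ on each grid interval in direction $i$. Raise to the power $r$, use Jensen's inequality, sum over the intervals and integrate in the other variables. This gives

$$\|f-\Pi_if\|_{\mathbb L^r(Q_M)}\le C\omega_{i,M}(f,2^{-js_i}).$$

The identity $\mathrm{Id}-P_j=\sum_i\Pi_0\cdots\Pi_{i-1}(\mathrm{Id}-\Pi_i)$ then yields the first bound. The constant does not depend on $r$, so the case $r=\infty$ follows by letting $r\to\infty$.
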